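# A Short Proof of Identifiability for Bayesian Observer Models

Claude

*Autonomous unpublished manuscript*

## Contents

**1 Setting and Main Theorem**
- 1.1 Regularity Assumptions and Measure
- 1.2 Model of Encoding, Decoding, and Response
- 1.3 Statement of Theorem

**2 Identifiability from Two Levels of Noise**
- 2.1 Background on Bias and Mean Squared Error
- 2.2 Definition of the Exceptional Set
- 2.3 Proof of Theorem 1
- 2.4 Auxiliary Calculations: One Expansion for All Loss Functions

**3 Identifiability from First-Order Terms**

## 1 Setting and Main Theorem

Here, we give a short, self-contained proof of the main theorem of Hahn, Wang, and Wei [3]. For almost every Bayesian observer, it recovers encoding, prior, and loss function from the first two moments of the responses at two small levels of sensory noise. We begin by recalling their model.

### 1.1 Regularity Assumptions and Measure

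1. After rescaling, the stimulus space $\mathcal X$ and the sensory space $\mathcal Y$ are both the interval $[0,1]$ or both the circle $\mathbb R/\mathbb Z$.
2. $\mathcal F(\mathcal X)$ is the set of strictly positive $C^5$ probability densities on $\mathcal X$.
3. $\mathcal P\subset\{0,1,2,4,6,\dots\}$ is a finite set of loss exponents.

A model is a triple $M=\langle F',p_{prior},p\rangle$ in $\mathfrak M:=\mathcal F(\mathcal X)\times\mathcal F(\mathcal X)\times\mathcal P$. Its encoding is $F(\theta)=\int_0^\theta F'$.

Volume in $\mathfrak M$ is given by a product measure $\mu=\nu\otimes\nu\otimes\mathrm{Uniform}(\mathcal P)$. For $f\sim\nu$, the values of $\log f-\log f(0)$ and its first five derivatives at any finitely many distinct points of $(0,1)$ form a nondegenerate Gaussian vector.

### 1.2 Model of Encoding, Decoding, and Response

A stimulus $x$ produces a measurement $m\in\mathcal Y$ with density

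$$P(m|x)=\frac1{Z(x)}\exp\left(-\frac{K(m-F(x))}{\sigma^2}\right).$$

On the interval, $K(r)=r^2/2$ (truncated Gaussian noise). On the circle, $K(r)=(1-\cos 2\pi r)/(4\pi^2)$ (von Mises noise).

For $p\ge1$, the estimate $\hat\theta$ minimizes $\int \operatorname{dist}(\hat\theta,x)^pP(x|m)\,dx$. For $p=0$, it maximizes the posterior $P(x|m)$. With probability $\gamma$, the response is a uniform guess. Otherwise, it is $\hat\theta$ plus independent motor noise with density proportional to $e^{-K/\tau^2}$, which is absent when $\tau=0$.

The *error* is the response minus the stimulus $\theta$, taken in $[-\frac12,\frac12)$ on the circle. We write $b(\theta)$ for its mean and $s(\theta)$ for its mean square. Knowing $b$ and $s$ is equivalent to knowing the bias and the variance.

### 1.3 Statement of Theorem

**Theorem 1** (Theorems 3 and 4 of [3], combined there as Theorem S20). *There exist $\Omega\subset\mathfrak M$ with $\mu(\Omega)=0$ and a map*

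$$\Phi:(b_1,s_1,b_2,s_2)\mapsto\langle\hat F',\widehat{p_{prior}},\hat p\rangle\in\mathfrak M$$

*with the following property. Fix $1<C_1<C_2$ and $C_3>0$. Let $b_i,s_i$ be generated by a model $M\notin\Omega$ at sensory noise $\sigma_i$, where*

$$C_1\le\sigma_2/\sigma_1\le C_2,\qquad 0\le\tau\le C_3\sigma_1,\qquad 0\le\gamma<1. \tag{1}$$

*Then, for all sufficiently small $\sigma_1$,*

$$\|\hat F-F\|_\infty=O(\sigma_1^2),\qquad \|\widehat{p_{prior}}-p_{prior}\|_\infty=O(\sigma_1^2),\qquad \hat p=p.$$

*For given $\mathcal X$ and $\mathcal P$, the constants and the threshold for $\sigma_1$ depend only on $M,C_1,C_2,C_3$.*

The map $\Phi$ is not given $\sigma_1,\sigma_2,\tau$, or $\gamma$. The bounds hold on all of $\mathcal X$, including the ends of an interval. As in [3], the set $\Omega$ and the map $\Phi$ constructed in Section 2 do not depend on $\nu$.

**Relation to Earlier Work** Acerbi et al. [1] developed a framework for testing the identifiability of observer models. Straub et al. [8] found in simulations that varying perceptual noise can separate priors from costs. The only earlier proof of Theorem 1 known to us is the original one [3, Section S2.6, pp. 14–33], and we owe our overall plan to it. First-order terms leave one candidate model per exponent. The second-order bias then separates the candidates through its dependence on the third derivative of the prior. Four changes remove most of the work:

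1. *We subtract the two noise conditions.* This cancels motor noise and guessing, so the motor variance is never estimated.
2. *We normalize the two bias curves and compare their shapes.* The original proof needs $\sigma_1^2/\sigma_2^2$ up to error $O(\sigma_1^4)$, which requires the second-order variance and a two-stage estimator. We do not estimate this ratio at all.
3. *We compute only one coefficient of the second-order bias.* A single calculation covers all exponents, replacing three explicit expansions and an argument about differential equations.
4. *We smooth the estimates before differentiating.* Thus the remainders in the moment expansions need not be differentiated.

We assume no result from [3] or from its predecessor [4].

## 2 Identifiability from Two Levels of Noise

### 2.1 Background on Bias and Mean Squared Error

Following [3], let $\tilde p=p$ for $p>0$ and $\tilde p=-1$ for $p=0$. Set

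$$u:=\log F',\qquad v:=\log p_{prior},\qquad k_p:=\frac{\tilde p+2}{2}.$$

The letter $\mathcal R$ stands for a polynomial in $e^{u},e^{-u},u',u'',u''',v',v''$, possibly a different one at each occurrence. Its coefficients depend only on $\mathcal X$ and the exponents involved. Importantly, $\mathcal R$ never contains $v'''$.

**Lemma 2.** *Let $t=\sigma^2$, $\gamma=0$, and $\tau\le C_3\sigma$. As $\sigma\to0$, uniformly for $\theta\in[\sqrt\sigma,1-\sqrt\sigma]$,*

$$s=\tau^2+t\mathcal A_M+O(t^2),\qquad b=t\,\mathcal C_M+t^2\mathcal D_M+O(t^{5/2}),$$

*where*

$$\mathcal A_M=e^{-2u},\qquad \mathcal C_M=\mathcal A_M\,(v-k_pu)',\qquad \mathcal D_M=\frac{\tilde p+4}{6}\,\mathcal A_M^2\,v'''+\mathcal R. \tag{2}$$

The formula for $\mathcal C_M$ is due to Hahn and Wei [4], and a second-order expansion appears in [3]. We prove the lemma in Section 2.4.

### 2.2 Definition of the Exceptional Set

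For $q\in\mathcal P$, let $M_q$ be the model with encoding $F$, exponent $q$, and prior proportional to $p_{prior}\cdot(F')^{k_q-k_p}$. In particular, $M_p=M$. By (2), all these models share the same $\mathcal A$ and $\mathcal C$, whereas

$$\mathcal D_M-\mathcal D_{M_q}=\frac{\tilde p-\tilde q}{6}\,\mathcal A_M^2\,v'''+\mathcal R. \tag{3}$$

Let $g(\theta)$ be the mean error of a guess. It equals $\frac12-\theta$ on the interval and $0$ on the circle. Let $J:=[\frac14,\frac34]$.

**Definition 3.** *A model $M$ belongs to $\Omega$ if, as functions on $J$, either*

1. *$\mathcal C_M\in\operatorname{span}(g)$, or*
2. *$\mathcal D_M-\mathcal D_{M_q}\in\operatorname{span}(g,\mathcal C_M)$ for some $q\in\mathcal P\setminus\{p\}$.*

**Lemma 4.** *We have $\mu(\Omega)=0$.*

*Proof.* The set $\Omega$ is measurable, since its conditions can be expressed by Gram determinants in $L^2(J)$. By Fubini's theorem, we may fix $F$ and $p$.

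The first condition forces $\mathcal C_M(\frac12)=0$. This prescribes the value of $v'(\frac12)$, so it has probability zero.

For the second condition, fix $q\ne p$ and three distinct points of $J$. Condition on the values of $v'$ and $v''$ at these points. By (3), the three values of $v'''$ must then lie in a fixed affine subspace of $\mathbb R^3$ of dimension at most two. Their conditional law has a density, so this also has probability zero. $\square$

**Note on the Exceptional Set** The null set chosen in [3] is smaller. It requires $\mathcal C_M\equiv0$ or $\mathcal D_M\equiv\mathcal D_{M_q}$ on all of $\mathcal X$. The theorem asks only for a null set, and we use this freedom. For example, if $\mathcal D_M-\mathcal D_{M_q}=\alpha\,\mathcal C_M$, then $M_q$ at variance $t+\alpha t^2$ has the same bias as $M$ at variance $t$, up to $o(t^2)$. Placing such models in $\Omega$ is what spares us a precise estimate of the noise ratio.

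### 2.3 Proof of Theorem 1

*Proof.* Write $t_i=\sigma_i^2$ and $t=t_1$. Let $\Delta$ denote the value at the second noise level minus the value at the first. By (1), $\Delta t\asymp t$. We construct $\Phi$ in two steps. If a formula below is undefined, $\Phi$ returns some fixed model. For $M\notin\Omega$ and small $t$, this will not occur.

**Step 1: Encoding and Candidate Priors.** Let $b_i^0,s_i^0$ be the moments without guessing, and let $g_2(\theta)$ be the mean squared error of a guess. Then

$$b_i=(1-\gamma)b_i^0+\gamma g,\qquad s_i=(1-\gamma)s_i^0+\gamma g_2. \tag{4}$$

Subtraction removes $g$, $g_2$, and $\tau^2$. By Lemma 2, on $[\sqrt{\sigma_2},1-\sqrt{\sigma_2}]$,

$$\Delta s=(1-\gamma)\,\Delta t\,\big(\mathcal A_M+O(t)\big),\qquad \Delta b=(1-\gamma)\,\Delta t\,\big(\mathcal C_M+O(t)\big).$$

In both spaces $g_2(\frac12)=\frac1{12}$, so $1-12s_1(\frac12)=(1-\gamma)(1+O(t))$. Put $z:=v-k_pu$, so that $\mathcal C_M/\mathcal A_M=z'$. We compute three quantities from the data:

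$$\begin{aligned}
\epsilon&:=\frac{\Delta s(\frac12)}{1-12s_1(\frac12)}=\frac{\Delta t}{F'(\frac12)^2}\,\big(1+O(t)\big),\\
\hat u(\theta)&:=\frac12\log\frac{\Delta s(\frac12)}{\Delta s(\theta)}=u(\theta)-u(\tfrac12)+O(t),\\
\hat z(\theta)&:=\int_{1/2}^\theta\frac{\Delta b}{\Delta s}=z(\theta)-z(\tfrac12)+O(t).
\end{aligned}\tag{5}$$

Since $\epsilon\asymp t$, we have $\epsilon^{1/5}>\sqrt{\sigma_2}$ for small $t$. Thus (5) holds on $[\epsilon^{1/5},1-\epsilon^{1/5}]$.

Lemma 5 below converts $\hat u,\hat z$ into functions $\bar u,\bar z\in C^5(\mathcal X)$. These approximate $u-u(\frac12)$ and $z-z(\frac12)$ with error $O(t)$ on all of $\mathcal X$, and converge to them in $C^4$.

For each $q\in\mathcal P$, let $\hat M_q$ be the model with exponent $q$, encoding slope $\hat F'\propto e^{\bar u}$, and prior proportional to $e^{\bar z+k_q\bar u}$. The logarithms of its two densities are uniformly within $O(t)$ of those of $M_q$, and converge to them in $C^4$. In particular, $\hat M_p$ satisfies the bounds in the theorem. It remains to select $p$.

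**Step 2: Loss Function.** For $f\in L^2(J)$, let $f^\perp$ be its component orthogonal to $g$, and define its *shape* as

$$N(f):=f^\perp/\|f^\perp\|.$$

The shape is unchanged if $f$ is multiplied by a positive number or a multiple of $g$ is added to it. Since $M\notin\Omega$, we have $\mathcal C_M^\perp\neq0$, so $N$ is differentiable at $\mathcal C_M$. Its derivative there in the direction $\mathcal D_M$ is

$$T(M):=\frac{\text{component of }\mathcal D_M\text{ orthogonal to }\operatorname{span}(g,\mathcal C_M)}{\|\mathcal C_M^\perp\|}.$$

By (4) and Lemma 2,

$$N(b_i)=N\big(\mathcal C_M+t_i\mathcal D_M+o(t)\big)=N(\mathcal C_M)+t_i\,T(M)+o(t).$$

Subtracting once more and using the first line of (5), we obtain

$$\hat T:=\frac{N(b_2)-N(b_1)}{\epsilon\,\hat F'(\frac12)^2}\longrightarrow T(M).$$

Let $\hat p$ be a minimizer of $\|\hat T-T(\hat M_q)\|$ over $q\in\mathcal P$, and let $\Phi$ return $\hat M_{\hat p}$.

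For a fixed exponent, (2) shows that $\mathcal C$ and $\mathcal D$ depend continuously on $(u,v)$ in the $C^3$ norm. Also, $\mathcal C_{M_q}^\perp=\mathcal C_M^\perp\ne0$. Hence

$$\|\hat T-T(\hat M_q)\|\longrightarrow\|T(M)-T(M_q)\|.$$

This limit is zero for $q=p$. By Definition 3, it is positive for every $q\ne p$. All limits are uniform under (1), and $\mathcal P$ is finite. Therefore $\hat p=p$ for small $t$. $\square$

We now supply the smoothing step. It uses near-minimizers of a $K$-functional, a standard device of approximation theory [2].

**Lemma 5.** *Let $I_\epsilon:=[\epsilon^{1/5},1-\epsilon^{1/5}]$. There is a map $(\hat f,\epsilon)\mapsto\bar f\in C^5(\mathcal X)$ with the following property. If $f\in C^5(\mathcal X)$ and $\hat f=f+O(\epsilon)$ uniformly on $I_\epsilon$, then $\|\bar f-f\|_\infty=O(\epsilon)$ and $\bar f\to f$ in $C^4$ as $\epsilon\to0$.*

*Proof.* Choose $\bar f$ so that

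$$\|\bar f\|_{C^5}+\epsilon^{-1}\sup_{I_\epsilon}|\bar f-\hat f|$$

is within $1$ of its infimum. Comparison with $f$ shows that this expression is $O(1)$. Thus $r:=\bar f-f$ is bounded in $C^5$ and is $O(\epsilon)$ on $I_\epsilon$.

Put $\delta=\epsilon^{1/5}$. For $x\in[0,\delta]$, the bound on $r^{(5)}$ controls the fifth difference:

$$\sum_{j=0}^5(-1)^j\binom5j\,r(x+j\delta)=O(\delta^5)=O(\epsilon).$$

When $7\delta\le1$, the points with $j\ge1$ lie in $I_\epsilon$, so $r(x)=O(\epsilon)$. The other end is symmetric. Finally, by the Arzelà–Ascoli theorem, functions that are bounded in $C^5$ and tend uniformly to zero also tend to zero in $C^4$. $\square$

### 2.4 Auxiliary Calculations: One Expansion for All Loss Functions

Here, we prove Lemma 2 by the classical Laplace expansion of the posterior (see Johnson [6]). The loss function enters only through one linear functional, which lets us treat all exponents together.

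*Proof of Lemma 2.* Call a quantity *negligible* if it is $O(\sigma^n)$ for every $n$. The letter $c$ denotes positive constants. All estimates are uniform in the points $y$ and $\theta$ below, and we drop the subscript $M$.

**Posterior.** Fix $y\in[\frac12\sqrt\sigma,1-\frac12\sqrt\sigma]$, and let $m=F(y)$ and $h=\sigma/F'(y)$. Write $x=y+hw$, with $|hw|\le\frac12$ on the circle. Put $\rho(w):=P(x|m)/P(y|m)$, extended by zero to all real $w$. For $x\in\mathcal X$,

$$\log\rho(w)=v(x)-v(y)-\frac{K(F(x)-F(y))}{t}-\log\frac{Z(x)}{Z(y)}.$$

On the circle, $Z$ is constant. On the interval, $Z(x)/\sqrt{2\pi t}$ is the mass that $\mathcal N(F(x),t)$ gives to $[0,1]$. This mass lies in $[\frac13,1]$ for $\sigma\le1$, so the last term is bounded. For $|w|\le h^{-1/4}$, that term and its derivative are negligible, because $F(x)$ is then at least $c\sqrt\sigma$ from both ends.

Since $F'$ is bounded below, $K(F(x)-F(y))\ge c(hw)^2$. Consequently,

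$$\rho(w)=O(e^{-cw^2}). \tag{6}$$

As $F$ is $C^6$, Taylor's formula gives

$$\frac{K(F(y+r)-F(y))}{F'(y)^2}=\frac{r^2}2+a_1r^3+a_2r^4+a_3r^5+O(r^6),$$

where $a_1=u'(y)/2$, and $a_2,a_3$ have the form $\mathcal R$. Hence, for $|w|\le h^{-1/4}$,

$$\log\rho(w)=-\frac{w^2}2+\sum_{j=1}^3h^jH_j(w)+O\big(h^4(1+w^6)\big),\qquad H_j(w):=\frac{v^{(j)}(y)}{j!}w^j-a_jw^{j+2}.$$

In this range, the correction to $-w^2/2$ tends uniformly to zero. Exponentiating, with $\phi(w):=e^{-w^2/2}$, we find

$$\rho(w)=\phi(w)\sum_{j=0}^3h^jQ_j(w)+O(h^4e^{-cw^2}), \tag{7}$$

where

$$Q_0=1,\qquad Q_1=H_1,\qquad Q_2=H_2+\tfrac12H_1^2,\qquad Q_3=H_3+H_1H_2+\tfrac16H_1^3.$$

By (6), the expansion (7) also holds for $|w|>h^{-1/4}$, after decreasing $c$. For bounded $w$, it may be differentiated once with error $O(h^4)$. To see this, apply Taylor's formula to $(\log\rho)'$ and multiply by $\rho$.

**Estimate.** Write $\hat\theta=y+h\eta$. We first check that $\eta=O(1)$. For $p=0$, this follows from (6) and $\rho(\eta)\ge\rho(0)=1$. For $p\ge1$, take $L^p$ norms under the posterior. The triangle inequality, the optimality of $\hat\theta$, and (7) give

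$$\operatorname{dist}(\hat\theta,y)\le\|\operatorname{dist}(\hat\theta,\cdot)\|_p+\|\operatorname{dist}(y,\cdot)\|_p\le2\|\operatorname{dist}(y,\cdot)\|_p=O(h).$$

Thus $\hat\theta$ is an interior point, and the derivative of the objective vanishes there. To express this, define

$$\Lambda[f]:=f'(0)\quad(p=0),\qquad \Lambda[f]:=\frac{\int\operatorname{sign}(w)|w|^{p-1}f(w)\,dw}{\int|w|^p\phi(w)\,dw}\quad(p\ge1).$$

Stationarity says that $\Lambda[\rho(\eta+\cdot)]=0$. On the circle, this holds up to a contribution from $|hw|>\frac14$, which is negligible by (6).

In every case, $\Lambda$ annihilates even functions, and

$$\Lambda[w\phi]=1,\qquad \Lambda[w^3\phi]=\tilde p+1. \tag{8}$$

For $p\ge1$, the second identity follows by integration by parts. Its values $0,2,3$ at $p=0,1,2$ reflect the classical relation between mode, median, and mean (Haldane [5]).

Set $G_j(\eta):=\Lambda[(\phi Q_j)(\eta+\cdot)]$. These functions are smooth, and (7) turns the stationarity condition into

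$$\sum_{j=0}^3h^jG_j(\eta)=O(h^4). \tag{9}$$

Since $Q_j$ has the parity of $j$, the functions $G_0,G_2$ are odd and $G_1,G_3$ are even. By (8), $G_0'(0)=-1$. Moreover, $G_0(\eta)<0$ for $\eta>0$, because $\phi'(\eta)<0$ and $\phi(\eta+w)<\phi(\eta-w)$ for all $w>0$. Hence $|G_0(\eta)|\ge c|\eta|$ on bounded sets, and (9) yields $\eta=O(h)$.

We can now expand (9) at zero:

$$\eta=hG_1(0)+\tfrac16G_0'''(0)\eta^3+\tfrac12hG_1''(0)\eta^2+h^2G_2'(0)\eta+h^3G_3(0)+O(h^4).$$

It follows that $\eta=h\eta_1+O(h^3)$, with $\eta_1:=G_1(0)$. Substituting this on the right gives $\eta=h\eta_1+h^3\eta_3+O(h^4)$, with

$$\eta_3:=\tfrac16G_0'''(0)\eta_1^3+\tfrac12G_1''(0)\eta_1^2+G_2'(0)\eta_1+G_3(0).$$

The derivative $v'''$ enters only through the term $v'''w^3/6$ of $Q_3$. By (8),

$$\eta_1=v'-\frac{\tilde p+1}2u',\qquad \eta_3=\frac{\tilde p+1}6v'''+\mathcal R.$$

Since $h^2=t\mathcal A(y)$, we have shown that

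$$\hat\theta=y+t\,\mathcal C_{dec}(y)+t^2\mathcal D_{dec}(y)+O(\sigma^5), \tag{10}$$

where $\mathcal C_{dec}:=\mathcal A\eta_1\in C^4$ and $\mathcal D_{dec}:=\mathcal A^2\eta_3\in C^2$.

**Moments.** Fix $\theta\in[\sqrt\sigma,1-\sqrt\sigma]$. Let $\xi=m-F(\theta)$ be the sensory noise and $\zeta$ the motor noise. Both have Gaussian tails at scale $\sigma$, so conditioning on $|\xi|,|\zeta|\le\sigma^{3/4}$ changes $b$ and $s$ only negligibly.

After this conditioning, $\xi$ and $\zeta$ are independent and symmetric, and their $j$-th absolute moments are $O(\sigma^j)$. Furthermore,

$$\mathbb E\xi^2=t+\kappa t^2+O(t^3),\qquad \mathbb E\xi^4=3t^2+O(t^3),\qquad \mathbb E\zeta^2=\tau^2+O(t^2).$$

On the interval, $\kappa=0$. On the circle, inserting $K(r)=r^2/2-\pi^2r^4/6+O(r^6)$ into the density gives $\kappa=2\pi^2$.

Let $Y(\xi):=F^{-1}(F(\theta)+\xi)$. Then $Y'(0)^2=\mathcal A$ and $Y''(0)=-\mathcal Au'$, while $Y''''(0)$ has the form $\mathcal R$. The point $y=Y(\xi)$ lies within $O(\sigma^{3/4})$ of $\theta$, so (10) applies. The error therefore equals

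$$Y(\xi)-\theta+t\,\mathcal C_{dec}(Y(\xi))+t^2\mathcal D_{dec}(Y(\xi))+\zeta+O(\sigma^5). \tag{11}$$

Expanding in $\xi$ and averaging gives $b=t\,\mathcal C+t^2\mathcal D+O(\sigma^5)$, where

$$\begin{aligned}
\mathcal C&=\mathcal C_{dec}+\tfrac12Y''(0)=\mathcal A\,(v-k_pu)',\\
\mathcal D&=\mathcal D_{dec}+\tfrac12\mathcal A\,\mathcal C_{dec}''+\tfrac12Y''(0)\,(\mathcal C_{dec}'+\kappa)+\tfrac18Y''''(0).
\end{aligned}$$

Only the first two terms of $\mathcal D$ contain $v'''$. Their coefficients are $\frac{\tilde p+1}6\mathcal A^2$ and $\frac12\mathcal A^2$, which add up to the coefficient in (2).

Finally, (11) can be written as

$$\big[Y'(0)\xi+\zeta\big]+\big[\tfrac12Y''(0)\xi^2+t\,\mathcal C_{dec}(\theta)\big]+O(|\xi|^3+\sigma^3).$$

By symmetry, the product of the two brackets has mean zero. Squaring and averaging gives $s=\tau^2+t\mathcal A+O(t^2)$. $\square$

This completes the proof of Theorem 1.

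## 3 Identifiability from First-Order Terms

Here, we note that even $\mathcal D$ can be avoided if $\Omega$ and $\Phi$ may depend on $\nu$, as the wording of Theorem 1 permits. Section 2.2 and Step 2 can then be replaced by the following argument. It is an instance of the familiar singularity of infinite product measures (Kakutani [7]).

Consider finite linear combinations $\lambda$ of point evaluations in $(0,1)$ with $\lambda(1)=0$ and $\mathbb E_\mu\lambda(u)=0$. They form an infinite-dimensional space on which covariance is an inner product. Choose an orthonormal sequence $\lambda_1,\lambda_2,\dots$ in this space. Under $\mu$, all the variables $\lambda_j(u),\lambda_j(v)$ are independent standard normals. Define

$$S_n(M):=\frac1n\sum_{j\le n}\lambda_j(u)\lambda_j(v).$$

By the strong law of large numbers, outside a null set of models, every $q\in\mathcal P$ satisfies

$$S_n(M_q)=S_n(M)+\frac{k_q-k_p}{n}\sum_{j\le n}\lambda_j(u)^2\longrightarrow k_q-k_p.$$

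Let $\|\lambda_j\|$ be the sum of the absolute weights of $\lambda_j$. Take the largest $n\le1/\epsilon$ such that $\|\lambda_j\|\le\epsilon^{-1/3}$ for all $j\le n$. Then $n\to\infty$ as $t\to0$, and Step 1 gives $S_n(\hat M_q)=S_n(M_q)+O(\epsilon^{1/3})$. Hence, for small $t$, the true exponent is the unique minimizer of $|S_n(\hat M_q)|$.

This variant relies on knowing the distribution from which observers are drawn. The construction in Section 2 needs no such knowledge, which is why we made it the main proof.
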